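# When a Symmetric Hard-Limiting Network Learns Individual Minor Eigenvectors: A Dimension-Free Gap Condition

Claude

*Autonomous unpublished manuscript*

The symmetric anti-Hebbian bigradient network with the sign nonlinearity minimizes the sum of its $m$ mean absolute outputs over orthonormal weights in $\mathbb R^n$. It has been observed to learn individual minor eigenvectors, although its neurons are identical. We give a condition under which this happens. A distortion $\delta$, defined by the curvature of the mean absolute output, measures the departure of the input from an elliptical law. Suppose that the logarithms of the $\min(n,2m+1)$ smallest eigenvalues are spaced by more than a constant times $\sqrt\delta+\delta$. Then the criterion has just one local minimum, up to order and signs. Its columns are close to the minor eigenvectors, and equal to them under reflection symmetry. The constant is independent of $n$ and $m$, and the order $\sqrt\delta$ is optimal as $\delta\to0$. The result covers every zero-mean log-concave law whose corresponding eigenvalue ratios exceed an absolute constant. For independent samples with four moments and a density positive near the origin, the stochastic algorithm, with decreasing gains and a safeguard against large steps, converges to this minimum almost surely.

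## 1. Introduction

Minor Component Analysis (MCA) looks for the directions in which data vary least, and Principal Component Analysis (PCA) for those in which they vary most. Let $x$ be an $n$-dimensional zero-mean input, $n\ge2$, with positive definite covariance matrix $C$. We list the eigenvalues in increasing order, $\mu_1\le\dots\le\mu_n$, with orthonormal eigenvectors $c_1,\dots,c_n$. Thus $c_1,\dots,c_m$ are the first $m$ minor eigenvectors.

The total output variance of a linear network is invariant under rotations of the outputs, so it determines only a subspace. Individual eigenvectors are usually obtained by making the neurons unequal, through a hierarchy or through different weighting factors [11, 14].

Wang and Karhunen [15] found an exception. The symmetric, hard-limiting form of their bigradient algorithm is

$$W_{k+1}=W_k\mp\alpha_kx_k\,\mathrm{sign}(x_k^TW_k)+\gamma W_k(I-W_k^TW_k),\tag{1}$$

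where $W_k$ is $n\times m$. In their experiments the anti-Hebbian (minus) rule found the individual minor eigenvectors, in arbitrary order. The Hebbian (plus) rule needed a hierarchy to find the principal ones. They also reported that nonlinear networks separate sources after whitening, but often reproduce ordinary eigenvector analysis without it. Their theorems concern averaged equations for linear learning and do not explain these findings.

Two extreme situations have been studied. When a criterion depends on the data only through $C$, the optimality of eigenvectors follows from majorization [1]. Symmetric flows for such criteria were given by Chu and Driessel [2], and fully symmetric learning rules by Möller [10], which is the closest earlier work. Absolute-value criteria belong to this class for elliptical data [7]. At the other extreme, $C=I$ and only higher-order statistics matter. Local theory is available there [16], and Jin [5] determined all local maxima of the entrywise quartic criterion. For general data, absolute-value criteria are usually handled by local search [9].

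In this paper we treat the situation in between, where second-order and higher-order statistics compete. I know of no earlier global result for a symmetric network in this situation. The main result, Theorem 2, gives an eigenvalue gap above which the second-order statistics prevail and no false local minimum exists. A compactness argument around the Gaussian case would give a tolerance depending on the network size and the spectrum. Our condition is uniform in both, and it also covers laws far from Gaussian.

Section 2 defines the criterion and the distortion. Section 3 states the results, and Sec. 4 shows that a gap is needed. Section 5 concludes. The proofs are in Appendix A.

## 2. The Symmetric Network

### 2.1. *The optimization problem*

For $1\le m\le n$, the criterion behind Eq. (1) is

$$J(W)=\sum_{j=1}^m h(w_j),\qquad h(w)=E|w^Tx|,\tag{2}$$

on the manifold $\mathcal M=\{W:W^TW=I\}$. It is unchanged by permutations and sign changes of the columns $w_j$.

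A stationary point of $J$ on $\mathcal M$ is called *MCA-stable* if the Hessian is positive semidefinite, and *PCA-stable* if it is negative semidefinite. These classes contain all local minima and all local maxima, respectively.

### 2.2. *The distortion*

We assume throughout that $h$ is twice continuously differentiable away from the origin. Put $B(w)=\nabla^2(h^2/2)(w)$. The input has *distortion at most* $\delta=\log\kappa$ if, for some $a>0$,

$$aC\preceq B(w)\preceq\kappa aC\qquad\text{for all }w\ne0.\tag{3}$$

In the theorems, $C$ may be any positive definite matrix satisfying Eq. (3). It need not be the covariance matrix.

For elliptical laws, $h(w)$ is proportional to $(w^TCw)^{1/2}$, so $\delta=0$. The distortion is unchanged when $x$ and $C$ are transformed by the same invertible linear map. It is also unchanged when $x$ is multiplied by an independent positive amplitude with finite mean.

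## 3. Asymptotic Analysis

### 3.1. *The elliptical case*

The first result is elementary and in the spirit of [1, 2, 10]. It serves as the starting point for the general case.

**Theorem 1**

*Let $\delta=0$.*

*(a) $W\in\mathcal M$ is MCA-stable if and only if its columns are eigenvectors of $C$ with eigenvalues $\mu_1,\dots,\mu_m$ in some order. These matrices are the global minima.*

*(b) $W\in\mathcal M$ is PCA-stable if and only if its columns span an invariant subspace belonging to the $m$ largest eigenvalues and all the numbers $w_j^TCw_j$ are equal. These matrices are the global maxima.*

### 3.2. *The general case*

Define the logarithmic gap

$$\Gamma=\min_{1\le i<\min(n,\,2m+1)}\log(\mu_{i+1}/\mu_i).$$

Nothing is assumed about the spacing of the remaining eigenvalues.

**Theorem 2**

*For each $\theta\in(0,1/2]$ there is a constant $K(\theta)$, independent of $n$, $m$ and the input law, with the following property. Assume Eq. (3) and*

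$$\Gamma>K(\theta)\,(\sqrt\delta+\delta).\tag{4}$$

*(a) Up to the order and signs of the columns, there is exactly one MCA-stable point $W$. It is the global minimum of $J$, and its Hessian is positive definite.*

*(b) For a suitable order and signs, $\|w_j-c_j\|\le\theta$ for $j=1,\dots,m$.*

*(c) If the law of $x$ is invariant under the reflections $I-2c_jc_j^T$, $j\le m$, then $w_j=c_j$ for all $j\le m$.*

The next result verifies Eq. (4) for two nonparametric classes.

**Corollary**

*There are constants $K'(\theta)$ and $\eta_0>0$, independent of $n$ and $m$, such that the conclusions of Theorem 2 hold in each of the following cases.*

*(i) $x$ has a zero-mean log-concave density with covariance $C$, and $\Gamma>K'(\theta)$.*

*(ii) $x$ is the sum of an $N(0,C)$ vector and an arbitrary independent noise vector $z$ with $Ezz^T\preceq\eta^2C$, where $\eta\le\eta_0$ and $\Gamma>K'(\theta)\eta$.*

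Case (i) includes invertible mixtures of independent zero-mean, unit-variance log-concave sources. If the singular values of the mixing matrix are sufficiently separated, every local minimum is close to a frame of its left singular vectors, whatever the source laws. This makes precise the remark in [15] on the need for whitening.

Reversing the sign has the opposite effect, with no assumption on the eigenvalues.

**Theorem 3**

*Under Eq. (3), every PCA-stable point satisfies, for all $j,l$,*

$$[h(w_j)-h(w_l)]^2\le3(\kappa-1)\,h(w_j)h(w_l).$$

### 3.3. *Convergence of the discrete algorithm*

The cubic term in Eq. (1) is unstable far from $\mathcal M$. We therefore omit the sample term whenever $\alpha_k\|x_k\|>r_0$, for a sufficiently small constant $r_0=r_0(\gamma,m)$. Under the next assumptions, this almost surely happens only finitely often.

**Theorem 4**

*Let the $x_k$ be independent copies of $x$, where $E\|x\|^4<\infty$ and $x$ has a density that is positive near the origin. Let $0<\gamma<1$ and $\alpha_k=\alpha_1k^{-p}$, with $\alpha_1>0$ and $1/2<p<1$. For every $W_1\in\mathcal M$, the safeguarded algorithm has the following properties almost surely.*

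*(a) The anti-Hebbian rule converges to a global minimum of $J$ if Eqs. (3) and (4) hold. It also does so if $\delta=0$ and the $\min(n,m+1)$ smallest eigenvalues are distinct.*

*(b) If $\delta=0$, the Hebbian rule approaches the set described in Theorem 1(b).*

## 4. Examples

**Example 1**

The order $\sqrt\delta$ in Eq. (4) cannot be improved. Let $n=m=2$. Let $z$ have the standard Gaussian density multiplied by $1-8t^2\cos4\varphi$, where $\varphi$ is the polar angle and $t>0$ is small. Its covariance is $I$. Its mean absolute projection at angle $\varphi$ is

$$\sqrt{2/\pi}\,\big(1+\tfrac8{15}t^2\cos4\varphi\big).$$

Hence $x=\mathrm{diag}(e^t,e^{-t})z$ has $\delta=O(t^2)$ and $\Gamma=4t$, and it has the reflection symmetry of Theorem 2(c).

For the frame rotated by $\varphi$, expansion in $t$ gives

$$\sqrt{\pi/2}\,J=\mathrm{const}+\big(\tfrac{16}{15}-\tfrac12\big)t^2\cos4\varphi+O(t^3),$$

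uniformly with two derivatives in $\varphi$. Also, $J$ is even and has period $\pi/2$. For small $t$ its only local minima are therefore at $45^\circ$ from the eigenvectors, although $\Gamma\ge c\sqrt\delta$ for a fixed $c>0$.

**Example 2**

Some gap is needed in part (i) of the Corollary. Let the components of $x$ be independent and uniform on $[-a_i,a_i]$. Rotate two neurons that lie on the axes $j$ and $l$. The second derivative of $J$ is

$$\frac{a_l^2}{3a_j}+\frac{a_j^2}{3a_l}-\frac{a_j+a_l}2=\frac{(a_j+a_l)(2a_j-a_l)(a_j-2a_l)}{6a_ja_l}.$$

It is negative whenever the two variances differ by a factor less than 4.

The uniform data used to test the linear algorithm in [15] have $\mu_3/\mu_2=0.9156/0.3342<4$. For those data, the three minor eigenvectors are not even a local minimum of the symmetric hard-limiting criterion.

## 5. Conclusions

For elliptical data, hard-limiting anti-Hebbian learning distinguishes identical neurons, while Hebbian learning equalizes their output variances. The first effect persists for non-elliptical data under the gap condition (4), with a constant independent of the size of the network. For small distortion, the gap needed in the worst case is of order $\sqrt\delta$.

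The constants in the proof are large. In particular, the best eigenvalue ratio for log-concave laws is shown only to be finite and at least 4. The results concern the sign nonlinearity and give no rate of convergence.

## Appendix A

Rescale $C$ so that $a=1$. Put $\sigma(u)=(u^TCu)^{1/2}$, $s_i=\sqrt{\mu_i}$ and $\varepsilon^2=\kappa-1$. For $W\in\mathcal M$ write

$$h_j=h(w_j),\quad \xi_j=\nabla h(w_j),\quad B_j=B(w_j),\quad \Xi=[\xi_1,\dots,\xi_m],\quad H=\mathrm{diag}(h_j).$$

Order the neurons so that $h_1\ge\dots\ge h_m$. Homogeneity and convexity give

$$\sigma\le h\le\sqrt\kappa\,\sigma,\qquad B_jw_j=h_j\xi_j,\qquad|\xi_j^Tu|\le h(u).$$

Stationarity means that $\Xi=WS$ with $S$ symmetric. Then $S_{jl}=\xi_j^Tw_l$ and $S_{jj}=h_j$. Since $(h_j-h_l)S_{jl}=w_l^T(B_j-B_l)w_j$,

$$|S_{jl}|\le\min(h_j,h_l),\qquad|S_{jl}|\,|h_j-h_l|\le\varepsilon^2h_jh_l.\tag{5}$$

At a stationary point, the Hessian in a tangent direction $\Delta$ with columns $\Delta_j$ is

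$$Q(\Delta)=\sum_j\frac{\Delta_j^TB_j\Delta_j-(\xi_j^T\Delta_j)^2}{h_j}-\mathrm{tr}(S\Delta^T\Delta).\tag{6}$$

For a rotation of two neurons $j\ne l$, this equals

$$\frac{w_l^TB_jw_l-S_{jl}^2}{h_j}+\frac{w_j^TB_lw_j-S_{jl}^2}{h_l}-h_j-h_l.\tag{7}$$

Multiply by $h_jh_l/(h_j+h_l)$ and use $h_l^2/\kappa\le w_l^TB_jw_l\le\kappa h_l^2$. This gives

$$S_{jl}^2\le\kappa(h_j-h_l)^2+\varepsilon^2h_jh_l\quad\text{at an MCA-stable point},\tag{8}$$

$$(h_j-h_l)^2\le\varepsilon^2h_jh_l+\kappa S_{jl}^2\quad\text{at a PCA-stable point}.\tag{9}$$

Write $v\perp W$ for $W^Tv=0$. At an MCA-stable point with $m<n$, moving $w_1$ towards $v$ gives the first inequality below. The min-max principle then gives the second.

$$\sigma(v)\ge h_1\|v\|/\sqrt\kappa\quad(v\perp W),\qquad h_1\le\sqrt\kappa\,s_{m+1}.\tag{10}$$

### Proof of Theorem 1

Here $\varepsilon=0$ and $\xi_j=Cw_j/h_j$.

At an MCA-stable point, Eqs. (5) and (8) make $S$ diagonal. Thus $Cw_j=h_j^2w_j$. By Eq. (10), these are the $m$ smallest eigenvalues.

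At a PCA-stable point, Eqs. (5) and (9) make all $h_j$ equal. Then $CW=h_1WS$, so the span is invariant. Take $\Delta=vb^T$ in Eq. (6), with unit vectors $v\perp W$ and $b$. We obtain $v^TCv\le b^TW^TCWb$, so the span belongs to the largest eigenvalues.

In each case $J$ has the same value at all the matrices described, and a global optimum is among them. They are therefore all global optima. ∎

### Proof of Theorem 2

Steps 1–4 apply to every norm $h$ with the stated smoothness that satisfies Eq. (3). They show that at any MCA-stable point each column is within $\theta$ of some $\pm c_i$, and $Q$ is positive definite. Step 5 deduces the theorem.

In this proof, $\lesssim$ and $O(\cdot)$ involve absolute constants only. Fix a large number $M=M(\theta)$. Taking $K(\theta)$ large enough puts us in one of two cases, for all $i<\min(n,2m+1)$.

* **Case I:** $\nu:=M\varepsilon\le1$ and $s_{i+1}\ge e^\nu s_i$. We may assume $\varepsilon>0$, by slightly increasing $\kappa$.
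* **Case II:** $M\varepsilon>1$ and $s_{i+1}\ge L^3s_i$, where $L:=M\kappa^2$.

Below we count or sum the $s_i$ in certain intervals. These intervals lie below $h_1\exp(\nu/2+O(\varepsilon\sqrt m))$ in Case I and below $L\sqrt m\,h_1$ in Case II. If $n>2m+1$, Eq. (10) places them below $s_{2m+1}$. Hence they contain only separated values $s_i$.

The *mass* of a unit vector $w$ in an interval is the sum of $(c_i^Tw)^2$ over the $s_i$ in that interval. The total mass of an orthonormal family is at most the number of those $s_i$.

Put $t_{jl}=|\log(h_j/h_l)|$. Let $T$ have entries $|S_{jl}|/\sqrt{h_jh_l}$ off the diagonal and zeros on it.

**Step 1. Eliminating the larger neurons.** Let $F$ be a set of neurons with $S_{FF}\succeq H_{FF}/2$, and put

$$Z=\sum_{l\in F}h_l^{-1},\qquad\omega^2=\max_{l\in F}\sum_{i\notin F}S_{li}^2.$$

For $u\in\mathbb R^n$ let $b=W^Tu$. Since $(Sb)_l=\xi_l^Tu$, we have $\|S_{FF}b_F\|_\infty\le h(u)+\omega\|u\|$. Therefore

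$$\|b_F\|_1^2\le Z\,b_F^TH_{FF}b_F\le2Z\,b_F^TS_{FF}b_F\le2Z\|b_F\|_1\,(h(u)+\omega\|u\|).$$

For $j\notin F$, it follows that

$$|\xi_j^Tu-h_jw_j^Tu|\le\Big(\sum_{l\notin F,\,l\ne j}S_{jl}^2\Big)^{1/2}\|u\|+2Z\max_{l\in F}|S_{jl}|\,(h(u)+\omega\|u\|).\tag{11}$$

The last term is absent when $F$ is empty.

**Step 2. Separation of the neurons in Case I.** We prove

$$h_{k+1}\le e^{-\nu/2}h_k,\qquad\|C^{1/2}w_k-h_kw_k\|\lesssim\varepsilon h_k,\tag{12}$$

where the first assertion is omitted for $k=m$.

Use Eq. (5) when $t_{jl}\ge\varepsilon$ and Eq. (8) otherwise. For $j\ne l$ this gives

$$|S_{jl}|\lesssim\frac{\varepsilon^2\min(h_j,h_l)}{\min(1,\varepsilon+t_{jl})}.\tag{13}$$

Since $0\preceq B_j-C\preceq\varepsilon^2C$, we also have

$$|\xi_j^Tu-w_j^TCu/h_j|\le\varepsilon^2\sigma(u).\tag{14}$$

We repeatedly use the elementary bound

$$\sum_{i\ge1}\frac{e^{-\nu i/4}}{\min(1,\nu i)^2}\lesssim\nu^{-2}.$$

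Within any set of neurons whose values $\log h_j$ are $\nu/2$ apart, it gives

$$\sum_lT_{jl}\lesssim M^{-2},\qquad\sum_lT_{jl}^2\lesssim\varepsilon^4/\nu^2.\tag{15}$$

Assume Eq. (12) for all indices below $k$. Take $F=\{l:h_l\ge e\,h_k\}$. By Eq. (15), Step 1 applies, and $Z\lesssim1/(\nu h_k)$.

Sort the neurons $j\ge k$ into bins. Bin $q\ge0$ contains those with $e^{-(q+1)\varepsilon}<h_j/h_k\le e^{-q\varepsilon}$. Let $N_q$ be its size. Suppose that a bin $q$ and a number $N\ge1$ satisfy

$$N_{q'}\le Ne^{(q'-q)\varepsilon}\qquad\text{for all }q'\ge0.\tag{16}$$

Then $\sum_{i\ge k}h_i^2\lesssim Nh_k^2/\varepsilon$. For $j$ in bin $q$, Eq. (13) gives

$$\sum_{l\ge k,\,l\ne j}\frac{S_{jl}^2}{h_j^2}\lesssim N\varepsilon^4\sum_{d\in\mathbb Z}\frac{e^{-|d|\varepsilon}}{\min(1,\varepsilon(|d|+1))^2}\lesssim N\varepsilon^2.$$

There are $O(1/\nu)$ indices below $k$ outside $F$, and they are separated. They add only $O(\varepsilon^4/\nu^2)$ to this sum. In the same way,

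$$\omega^2\lesssim h_k^2\varepsilon^4/\nu^2+\varepsilon^4\sum_{i\ge k}h_i^2\lesssim N\varepsilon^2h_k^2.$$

Finally, $|S_{jl}|\lesssim\varepsilon^2h_j$ for $l\in F$. Equations (11) and (14) now yield

$$|w_j^T(C-h_j^2I)u|\lesssim\varepsilon h_j\big(\sqrt N\,h_j\|u\|+\sigma(u)\big).\tag{17}$$

Choose $u=(C-h_j^2I)(C+h_j^2I)^{-1}w_j$. The left side then equals $h_j^2\|u\|^2+\sigma(u)^2$, and it is at least $\|C^{1/2}w_j-h_jw_j\|^2$. Hence

$$\|C^{1/2}w_j-h_jw_j\|\lesssim\varepsilon\sqrt N\,h_j.\tag{18}$$

Now choose $q$ to maximize $N_qe^{-q\varepsilon}$. Then Eq. (16) holds with $N=N_q$. Put $t=h_ke^{-q\varepsilon}$. All $N$ neurons of this bin satisfy

$$\|C^{1/2}w_j-tw_j\|\le K_0\varepsilon\sqrt N\,t$$

for an absolute constant $K_0$.

Suppose first that $K_0\varepsilon\sqrt N>1/4$. Let $R=K_1\varepsilon\sqrt N$, with $K_1$ a large absolute constant. Let $u$ be the projection of $w_j$ onto the eigenvectors with $s_i\ge Rt$. Then $h_j\|u\|\le\sigma(u)/R$, and Eq. (17) gives $\sigma(u)\lesssim(K_1^{-1}+\varepsilon)h_j$. Thus $\sigma(u)\le h_j/2$, and $\sigma(w_j-u)^2\ge t^2/2$. Summing over the bin,

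$$\frac{Nt^2}2\le\sum_{s_i<Rt}\mu_i\lesssim\frac{R^2t^2}\nu=\frac{K_1^2\varepsilon}MNt^2.$$

This is false for large $M$.

Therefore $K_0\varepsilon\sqrt N\le1/4$. Each neuron of the bin has mass at least $3/4$ in the interval $|s-t|\le2K_0\varepsilon\sqrt N\,t$. That interval contains at most $1+O(\sqrt N/M)$ of the $s_i$. Hence

$$\tfrac34N\le1+O(\sqrt N/M),$$

which forces $N=1$. Since $N_0\ge1$, the maximizing bin is $q=0$. This proves the second assertion of Eq. (12), and also $N_{q'}\le e^{q'\varepsilon}$ for all $q'$.

If $h_{k+1}>e^{-\nu/2}h_k$, the bin of neuron $k+1$ satisfies Eq. (16) with $N=2$. By Eq. (18), both $w_k$ and $w_{k+1}$ then have mass at least $3/4$ in one interval of logarithmic length $\nu/2+O(\varepsilon)<\nu$. This is impossible, so the induction is complete.

By Eq. (12), $w_k$ has mass $1-O(M^{-2})$ where $|\log(s/h_k)|\le\nu/3$. It is therefore within $O(1/M)$ of some $\pm c_i$.

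We also need

$$\sigma(v)\ge e^{\nu/2}h_1\|v\|\quad(v\perp W),\qquad\lambda_{\max}(S)\le e^{\nu/4}h_1.\tag{19}$$

Let $v$ minimize $\sigma$ among unit vectors orthogonal to $W$. Then

$$Cv-\sigma(v)^2v=WW^TCv.\tag{20}$$

Equation (14) gives $|w_l^TCv|\le\varepsilon^2h_l\sigma(v)$. By Eqs. (10) and (12), the right side of Eq. (20) has norm $\lesssim\varepsilon^2\nu^{-1/2}\sigma(v)^2$. Hence $\|C^{1/2}v-\sigma(v)v\|\lesssim\varepsilon\sigma(v)$. If the first inequality in Eq. (19) failed, $v$ and $w_1$ would both have mass at least $3/4$ in an interval of logarithmic length less than $\nu$. This is again impossible.

For the second inequality, put $d_l=e^{\nu/4}h_1-h_l\gtrsim h_1\min(1,\nu l)$. By Eq. (15),

$$\sum_{l\ne i}\frac{S_{li}^2}{d_ld_i}\le\sum_l\frac{h_lh_1}{d_l^2}\sum_iT_{li}^2\lesssim\varepsilon^4/\nu^4=M^{-4}.$$

Thus $S-H\preceq\mathrm{diag}(d_l)$, as required.

**Step 3. Separation of the neurons in Case II.** Put $\hat w_j=w_j/h_j$. We first show

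$$\sigma(\hat w_j-\beta\hat w_l)\ge1/(4\kappa)\qquad(j\ne l,\ \beta\in\mathbb R).\tag{21}$$

Let $\varphi$ be the angle between $w_j$ and $w_l$ in the inner product defined by $C$. It suffices to prove $\sin\varphi\ge1/(4\sqrt\kappa)$, and for this we may assume $h_j\ge h_l$. The first numerator in Eq. (7) is

$$\min_\beta\,(w_l-\beta w_j)^TB_j(w_l-\beta w_j)\le\kappa h_l^2\sin^2\varphi,$$

and the second is bounded similarly. Stability gives $\kappa\sin^2\varphi\ge h_l/h_j$, which suffices if $h_l\ge h_j/2$.

Otherwise write $w_j=\beta w_l+z$ with $\sigma(z)=\sigma(w_j)\sin\varphi$. Then

$$h_j/2>h_l\ge|\xi_l^Tw_j|\ge|\beta|h_l-h(z)\ge h_j-2h(z).$$

Since $h(z)\le\sqrt\kappa\,h_j\sin\varphi$, Eq. (21) follows.

Next we prove by induction that

$$\sum_{j>k}h_j^2\le h_k^2/L^2.\tag{22}$$

Assume this for indices below $k$, with $k<m$. Take $F=\{1,\dots,k-1\}$ and $\tau=\sum_{j\ge k}h_j^2$. On $F$ we have $T_{li}\le L^{-|l-i|/2}$, so Step 1 applies. Here $\omega\le\sqrt\tau$, and $2Zh_j\le4/L$ for $j\ge k$. Equation (11) gives

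$$|\xi_j^Tu|\lesssim\sqrt\tau\,\|u\|+h(u)/L\qquad(j\ge k).$$

Let $P$ project onto the eigenvectors with $s_i\ge L\sqrt\tau$. Then

$$|\xi_j^TPu|\lesssim\sqrt\kappa\,\sigma(u)/L\qquad(j\ge k).$$

Take distinct $j,l\ge k$, a number $|\beta|\le1$, and $u=\hat w_j-\beta\hat w_l$. The gradients of $h^2/2$ at $\hat w_j$ and $\beta\hat w_l$ differ by $g=\xi_j-\beta\xi_l$. Integrating Eq. (3) along the segment gives $\sigma(u)^2\le g^Tu$, and $|g^Tz|\le\kappa\sigma(u)\sigma(z)$ for all $z$. Splitting $u=Pu+(I-P)u$, we obtain

$$\sigma(u)\le O(\sqrt\kappa/L)+\kappa\,\sigma((I-P)u).$$

By Eq. (21), the vectors $z_j=C^{1/2}(I-P)\hat w_j$ therefore satisfy

$$\|z_j-\beta z_l\|\ge1/(8\kappa^2).$$

Let $c_*$ be the eigenvector with the largest eigenvalue in the range of $I-P$. Let $z_j'$ be $z_j$ with its $c_*$ component removed. For any pair, a suitable order and a suitable $|\beta|\le1$ cancel the $c_*$ component. Hence $\|z_j'\|+\|z_l'\|\ge1/(8\kappa^2)$. All but at most one of the $z_j'$ thus have norm at least $1/(16\kappa^2)$.

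On the other hand, orthonormality and the eigenvalue gaps give

$$\sum_{j\ge k}h_j^2\|z_j'\|^2\le\sum_{\mu_i<\mu_*}\mu_i\le2\tau/L^4.$$

Consequently $\tau-h_k^2\le512\kappa^4\tau/L^4\le\tau/(2L^2)$. This proves Eq. (22).

With $F=\{1,\dots,j-1\}$, Eq. (11) now gives

$$|\xi_j^Tu-h_jw_j^Tu|\lesssim(h_j\|u\|+h(u))/L.$$

Let $P_j$ project onto the eigenvectors with $s_i\le h_j/L$. Taking $u=P_jw_j$ yields $\|P_jw_j\|\lesssim\sqrt\kappa/L$. The mass of $w_j$ in $[Lh_j,\infty)$ is at most $L^{-2}$. The interval $(h_j/L,Lh_j)$ contains at most one $s_i$. Hence $w_j$ is within $O(1/M)$ of some $\pm c_i$.

The counterpart of Eq. (19) is

$$\sigma(v)\ge\sqrt L\,h_1\|v\|\quad(v\perp W),\qquad\lambda_{\max}(S)\le2h_1.\tag{23}$$

The second inequality follows from $\|T\|\lesssim L^{-1/2}$. For the first, take the minimizing unit vector $v$ and apply $P_1$ to Eq. (20):

$$\big(\sigma(v)^2-h_1^2/L^2\big)\|P_1v\|\le\sigma(v)\Big(h_1\|P_1w_1\|+\sum_{l>1}h_l\Big)\lesssim\sigma(v)h_1\sqrt\kappa/L.$$

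By Eq. (10), $\|P_1v\|\lesssim\kappa/L$. If $\sigma(v)<\sqrt L\,h_1$, the mass of $v$ in $[Lh_1,\infty)$ is at most $1/L$. Then $v$ and $w_1$ are close to the same eigenvector up to sign, which contradicts their orthogonality.

**Step 4. Positivity of the Hessian.** Write $\Delta=W\Omega+V$, with $\Omega$ antisymmetric and $W^TV=0$. Denote the columns of $\Omega$ and $V$ by $\Omega_j$ and $v_j$. Antisymmetry gives

$$\mathrm{tr}(S\Omega^T\Omega)=\sum_j\Omega_j^TS\Omega_j,\qquad\sum_jh_j\|\Omega_j\|^2=\sum_j\Omega_j^TH\Omega_j.$$

Hence Eq. (6) implies $Q(\Delta)\ge\sum_jQ_j(\Omega_j,v_j)$, where

$$Q_j(b,v)=\frac{\sigma(Wb+v)^2-(Sb)_j^2}{h_j}+h_j\|b\|^2-b^T(S+H)b-\lambda_{\max}(S)\|v\|^2.$$

We show that each $Q_j$ is positive definite on $\{b_j=0,\ v\perp W\}$.

Fix $j$ and rescale so that $h_j=1$. For $l\ne j$ define

$$\psi_l=\frac{2h_l}{h_l+1},\qquad\chi_l=\psi_l-1,\qquad D_l=\chi_l^2(h_l+1),\qquad\|b\|_D^2=\sum_{l\ne j}D_lb_l^2.$$

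Note that $|\chi_l|=\tanh(t_{jl}/2)$. For $0<\vartheta\le1$, apply the inequality $\sigma(u)^2\ge2\zeta^Tu-\zeta^TC^{-1}\zeta$ with

$$u=Wb+v,\qquad\zeta=\sum_{l\ne j}\psi_lb_l\xi_l+\frac\vartheta{h_1}Cv.$$

We have $\Xi^Tv=0$, $h_1\ge1$, and

$$2\psi_lh_l-\psi_l^2+1-2h_l=\chi_l^2(2h_l+1)\ge D_l.$$

It follows that

$$Q_j\ge\|b\|_D^2+b^T\mathcal Eb+\frac{\vartheta\sigma(v)^2}{h_1}-\lambda_{\max}(S)\|v\|^2-\frac{2\vartheta}{h_1}\sum_l|b_l|\,|w_l^TCv|.\tag{24}$$

Here, with $G=\Xi^TC^{-1}\Xi$ and $l,i\ne j$,

$$\mathcal E_{li}=(\psi_l+\psi_i-1)(S-H)_{li}-\psi_l\psi_i(G-I)_{li}-S_{jl}S_{ji}.\tag{25}$$

We will use

$$\frac{\psi_l^2}{D_l}\lesssim\frac{e^{-t_{jl}}}{\chi_l^2},\qquad\frac{S_{jl}^2}{D_l}\le\frac{T_{jl}^2}{\chi_l^2},\qquad\frac{h_l^2}{D_l}\le\frac{h_l}{\chi_l^2}.\tag{26}$$

*Case I.* Equation (14) with $u=C^{-1}\xi_i$ gives $G_{li}=S_{li}/h_l+O(\varepsilon^2)$. Since $\psi_l/h_l=2-\psi_l$,

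$$\mathcal E_{li}=\chi_l(\psi_i+1)(S-H)_{li}+O(\varepsilon^2\psi_l\psi_i)-S_{jl}S_{ji}.$$

After division by $\sqrt{D_lD_i}$, the first term is at most $3T_{li}/|\chi_i|$ in absolute value. By Eq. (15), the columns with $|\chi_i|\ge1/2$ form a matrix of operator norm $O(M^{-2})$. The other columns have total squared Frobenius norm

$$\lesssim\frac{\varepsilon^4}{\nu^2}\sum_{|\chi_i|<1/2}\chi_i^{-2}\lesssim M^{-4}.$$

By Cauchy–Schwarz and Eq. (26), the second and third terms contribute $O(\varepsilon^2/\nu^2)\|b\|_D^2$ and $O(\varepsilon^4/\nu^4)\|b\|_D^2$. Thus $|b^T\mathcal Eb|\le\|b\|_D^2/4$.

Take $\vartheta=1$. We have $|w_l^TCv|\le\varepsilon^2h_l\sigma(v)$ and $\sum_{l\ne j}h_l^2/D_l\lesssim h_1/\nu^2$. Equations (19) and (24) give

$$Q_j\ge\tfrac34\|b\|_D^2+(1-e^{-3\nu/4})\frac{\sigma(v)^2}{h_1}-O(\nu M^{-2})\,\|b\|_D\frac{\sigma(v)}{\sqrt{h_1}}.$$

This is positive for $(b,v)\ne0$ when $M$ is large.

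*Case II.* Now $|\chi_l|\ge1/2$, $\|T\|\lesssim L^{-1/2}$ and $|(G-I)_{li}|\le\kappa$. Equations (25) and (26) give

$$|b^T\mathcal Eb|\lesssim(L^{-1/2}+\kappa/L)\|b\|_D^2,$$

so again $|b^T\mathcal Eb|\le\|b\|_D^2/4$.

Here $|w_l^TCv|\le h_l\sigma(v)$ and $\sum_{l\ne j}h_l^2/D_l\lesssim h_1$. For a small absolute constant $\vartheta$, the last term of Eq. (24) is therefore at most $\|b\|_D^2/4+\vartheta\sigma(v)^2/(2h_1)$ in absolute value. By Eq. (23),

$$Q_j\ge\tfrac12\|b\|_D^2+(\vartheta L/2-2)h_1\|v\|^2.$$

This too is positive definite for large $M$.

**Step 5. Uniqueness.** For $0\le t\le1$, the norms $((1-t)\sigma^2+th^2)^{1/2}$ all satisfy Eq. (3). The set of pairs $(t,W)$ with $W$ MCA-stable for the corresponding criterion is compact. By Step 4 and the implicit function theorem, it is a finite covering of $[0,1]$.

By Theorem 1, it has exactly $2^mm!$ points over $t=0$, and hence also over $t=1$. The signed permutations act freely, so these points form a single orbit. The orbit contains the global minima. This proves (a).

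Along each sheet, every column stays in the union of the disjoint balls of radius $\theta$ about the vectors $\pm c_i$. It therefore stays in the ball in which it starts at $t=0$. This proves (b).

Under the hypothesis of (c), the reflection $I-2c_jc_j^T$ maps $W$ to a signed permutation of $W$. The image of $w_j$ is within $\theta$ of $-c_j$, so it must be $-w_j$. Hence $w_j=c_j$. ∎

### Proof of the Corollary

To bound $\delta$ we may transform to $C=I$. For orthonormal $w,u$, write $h=h(w)$, $h'=u^T\nabla h(w)$ and $h''=u^T\nabla^2h(w)u$. On the span of $w$ and $u$, the form $B(w)$ has matrix

$$\begin{pmatrix}h^2&hh'\\hh'&h'^2+hh''\end{pmatrix}.\tag{27}$$

Every vector lies in such a plane, so it suffices to bound the eigenvalues of this matrix.

(i) In polar coordinates, $h$ is the cosine transform of a continuous function on the sphere. Such a transform is twice continuously differentiable off the origin (see [13]). Its curvature is

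$$h''=2\int t^2f(0,t)\,dt,$$

where $f$ is the density of $(w^Tx,u^Tx)$.

This density is log-concave, with zero mean and identity covariance. Every such planar density is bounded below by a positive absolute constant on the disc of radius $1/9$. It is also at most $A_1e^{-A_2\|z\|}$ everywhere, for positive absolute constants $A_1,A_2$ [6, 8]. Thus $h$ and $h''$ lie between positive absolute constants, and $|h'|\le1$. The matrix (27) has bounded trace, and its determinant $h^3h''$ is bounded below. Hence $\delta=O(1)$.

(ii) Put $t=w^Tz$ and $r=u^Tz$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Z_0$ be an independent standard normal variable. Conditioning on $z$ gives

$$h=E|Z_0+t|,\qquad h'=E\,r(2\Phi(t)-1),\qquad h''=2E\,\phi(t)(1+r^2).$$

Since $Et^2,Er^2\le\eta^2$, the matrix (27) equals $(2/\pi)I+O(\eta^2)$. Hence $\delta=O(\eta^2)$. ∎

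### Proof of Theorem 3

We may assume $(h_j-h_l)^2>\varepsilon^2h_jh_l$. Equation (5) then gives $S_{jl}^2\le\min(1,\varepsilon^2)h_jh_l$. Therefore $\kappa S_{jl}^2\le2\varepsilon^2h_jh_l$. Substitution in Eq. (9) proves the claim. ∎

### Proof of Theorem 4

Saddle points need not be isolated, so the classical theorem of Pemantle [12] does not suffice. We compare two runs of the algorithm and charge each escape to the criterion, adapting ideas of Jin et al. [4]. Constants in this proof may depend on everything except time. For the Hebbian rule, replace $J$ by $-J$.

**Step 1. Reduction to the manifold.** Let $\pi(W)$ be the orthonormal polar factor. Put $U_k=\pi(W_k)$ and $d_k=\|W_k-U_k\|$, using Frobenius norms.

The normalization term preserves the polar factor near $\mathcal M$. It maps each singular value $s$ to $s+\gamma s(1-s^2)$, whose derivative at 1 is $1-2\gamma$. In a small tube around $\mathcal M$, therefore,

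$$d_{k+1}\le\rho_0d_k+\sqrt m\min(\alpha_k\|x_k\|,r_0),\qquad\rho_0<1.$$

For small $r_0$ the tube is invariant. Also $Ed_k^4=O(\alpha_k^4)$, so almost surely $d_k\le\sqrt{\alpha_k}$ for all large $k$.

Let $X$ be the negative gradient of $J$ on $\mathcal M$. Expanding $\pi$ gives

$$U_{k+1}=U_k+\alpha_kX(U_k)+\alpha_k\zeta_k+r_k,$$

$$\|r_k\|=O\big(\alpha_k(1+\|x_k\|)(d_k+\alpha_k\|x_k\|)\big).$$

Here $\zeta_k$ is the tangent projection of the conditionally centered sample term, and omitted samples are absorbed into $r_k$. The conditional fourth moments of $\zeta_k$ are bounded.

The series $\sum\alpha_k\zeta_k$ and $\sum r_k$ converge almost surely. Taylor expansion of $J$ shows that $J(U_k)$ converges and that

$$\sum_k\alpha_k\|X(U_k)\|^2<\infty.\tag{28}$$

Since $X$ is Lipschitz and $\sum\alpha_k=\infty$, it follows that $X(U_k)\to0$. The limit set is thus a compact connected set of stationary points on which $J$ is constant.

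**Step 2. Escape from a saddle.** Let $U_*$ be stationary but not stable. The derivative $\mathcal L$ of $X\circ\pi$ at $U_*$ is symmetric. Let $\lambda>0$ be its largest eigenvalue, $P$ the corresponding projector, and $\lambda'\in[0,\lambda)$ the next distinct eigenvalue.

The noise has positive variance in every nonzero tangent direction $\Delta$. Indeed, $x^T\Delta\,\mathrm{sign}(U_*^Tx)$ is a nonconstant linear function on some open cone of positive probability. The covariance is continuous in $W$. We may therefore choose $\eta\in(0,1)$ so that the quadratic form

$$V(z)=\|Pz\|^2-\eta\|(I-P)z\|^2$$

has expectation bounded below by a positive constant on the noise, whenever $W$ is near $U_*$. Its bilinear form satisfies

$$2V(z,\mathcal Lz)\ge(\lambda+\lambda')V(z)+(\lambda-\lambda')\eta\|z\|^2.$$

Take a sufficiently small ball of radius $\rho$ about $U_*$. Start at a large time $k_0$, with $W_{k_0}$ in the concentric ball of half the radius and $d_{k_0}\le\sqrt\alpha$, where $\alpha=\alpha_{k_0}$. Run two conditionally independent continuations. Stop when either leaves the ball, or when the sum of the gains reaches $\ell=A\log k_0$, with $A$ a large constant. Because $p<1$, the gains stay in $[\alpha/2,\alpha]$.

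Let $z_k=U_k-U_k'$ be the difference of the two runs. Expand $V(z_{k+1})$ and use Young's inequality on the terms containing $r_k-r_k'$. For some $c>0$, we obtain before stopping

$$V(z_{k+1})\ge V(z_k)+\alpha_k\big[(\lambda+\lambda')V(z_k)+c(\|z_k\|^2+\alpha)\big]+m_k-e_k.\tag{29}$$

The $m_k$ are martingale differences with conditional variance $O(\alpha\alpha_k(\|z_k\|^2+\alpha))$. The errors satisfy

$$0\le e_k=O\big(\|r_k-r_k'\|^2/\alpha+\alpha^3\|\zeta_k-\zeta_k'\|^2\big).$$

Their expected sum is $O(\alpha^2\ell)=o(\alpha)$.

Put $Y_k=\sum_{k_0\le i<k}\alpha_i(\|z_i\|^2+\alpha)$, and choose $0<a\le1/4$ with $4a(\lambda+\lambda')\le c$. The Dubins–Savage inequality [3] states that a square-integrable martingale starting at zero, with predictable quadratic variation $v_k$, ever reaches $a_1+a_2v_k$ with probability at most $1/(1+a_1a_2)$, for $a_1,a_2>0$. Combine it with Markov's inequality for the errors. With probability at least some $p_0>0$, independent of large $k_0$, we have throughout the run

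$$\sum_{i<k}m_i\ge-a\alpha-\tfrac c4Y_k,\qquad\sum_{i<k}e_i\le a\alpha.$$

On this event, induction in Eq. (29) gives $V(z_k)\ge\tfrac c4Y_k-2a\alpha$. Since $\|z_k\|^2\ge V(z_k)$,

$$Y_{k+1}\ge(1+\tfrac c4\alpha_k)Y_k+\tfrac12\alpha_k\alpha.$$

For large $A$, this exponential growth contradicts the boundedness of $z_k$ unless a run leaves the ball. A single run therefore leaves with probability at least $p_0/2$.

**Step 3. Conclusion.** Suppose that, with positive probability, the limit set contains no stable point. Cover the unstable stationary points by countably many open half-radius balls from Step 2. By compactness, there is a fixed finite family of them whose union contains all late iterates with positive probability. Let $\rho$ be the smallest radius and $A$ the largest constant in this family.

Divide time into consecutive blocks as in Step 2. The $b$th block has total gain $\ell_b=O(\log b)$. On the event just described, each late block has conditional probability bounded below of producing a displacement of at least $\rho/2$.

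The noise and remainder series converge, and $d_k\to0$. Such a displacement therefore eventually requires $\sum\alpha_k\|X(U_k)\|\ge\rho/4$ over the block. By Cauchy–Schwarz, the block contributes at least $\rho^2/(16\ell_b)$ to Eq. (28). Since $\sum_b1/\ell_b=\infty$, the conditional Borel–Cantelli lemma for bounded nonnegative variables contradicts Eq. (28).

Thus the limit set almost surely contains a stable point. By Theorem 1 or 2, that point is a global optimum. Since $J$ is constant on the limit set, the whole set consists of global optima. This proves (b). In (a) the global minima form a finite set, so the connected limit set is a single point. ∎

## References

1. S. Akkarakaran and P. P. Vaidyanathan 2001, "Filterbank optimization with convex objectives and the optimality of principal component forms," *IEEE Trans. Signal Processing* **49**, 100–114.
2. M. T. Chu and K. R. Driessel 1990, "The projected gradient method for least squares matrix approximations with spectral constraints," *SIAM J. Numer. Anal.* **27**, 1050–1060.
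3. L. E. Dubins and L. J. Savage 1965, "A Tchebycheff-like inequality for stochastic processes," *Proc. Natl. Acad. Sci. USA* **53**, 274–275.
4. C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan 2019, "On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points," arXiv:1902.04811.
5. D. Jin 2026, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431.
6. A. R. Klivans, P. M. Long and A. K. Tang 2009, "Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions," in *Proc. APPROX-RANDOM*, pp. 588–600.
7. G. Li and Z. Chen 1985, "Projection-pursuit approach to robust dispersion matrices and principal components: Primary theory and Monte Carlo," *J. Amer. Statist. Assoc.* **80**, 759–766.
8. L. Lovász and S. Vempala 2007, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms* **30**, 307–358.
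9. P. P. Markopoulos, S. Kundu, S. Chamadia and D. A. Pados 2016, "Efficient L1-norm principal-component analysis via bit flipping," arXiv:1610.01959.
10. R. Möller 2020, "Derivation of symmetric PCA learning rules from a novel objective function," arXiv:2005.11689.
11. E. Oja 1992, "Principal components, minor components, and linear neural networks," *Neural Networks* **5**, 927–935.
12. R. Pemantle 1990, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.* **18**, 698–712.
13. C. M. Petty 1961, "Centroid surfaces," *Pacific J. Math.* **11**, 1535–1547.
14. T. D. Sanger 1989, "Optimal unsupervised learning in a single-layer linear feedforward neural network," *Neural Networks* **2**, 459–473.
15. L. Wang and J. Karhunen 1996, "A unified neural bigradient algorithm for robust PCA and MCA," *Int. J. Neural Systems* **7**, 53–67.
16. T. Wei 2014, "A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm," arXiv:1408.0145.
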